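\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{mythm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{myrem}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rown}[1]{\|#1\|_{2,\infty}}
\DeclareMathOperator{\tr}{Tr}

\title{Pivoted QR clustering and the exact recovery threshold\\ for equisized block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the pivoted QR clustering algorithm of Damle, Minden and Ying in the stochastic block model with $k$ clusters of equal size $m$ and edge probabilities $p>q$. With a suitable sample size, its randomized variant recovers every label from the adjacency eigenvectors with high probability if $m(\sqrt p-\sqrt q)^2\ge(1+\epsilon)\log(km)$ and the Kesten--Stigum ratio grows faster than $\log k$. We then fix $k$ and take $p=\alpha\log m/m$ and $q=\beta\log m/m$, where the information theoretic threshold is $\sqrt\alpha-\sqrt\beta=1$. For both the adjacency matrix and its degree normalization, pivoting within a growing sample of $m^{o(1)}$ nodes attains this threshold. Pivoting within a polynomially large sample, or among all nodes, does not: for every $k\ge2$ and $\beta>0$, polynomially many nodes are misclassified on an interval of $\alpha$ above the threshold. In the same regime, the deterministic variant has well-conditioned pivots and recovers every label once $\sqrt\alpha-\sqrt\beta$ exceeds a constant independent of $k$.
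\end{abstract}

Spectral clustering embeds the $n$ nodes of a graph using $k$ eigenvectors and must then turn the embedding into labels. Damle, Minden and Ying \cite{dmy} proposed doing this without iteration. A column-pivoted QR factorization (CPQR) selects $k$ nodes, the polar factor of their embeddings supplies orthogonal axes, and each node is assigned to the axis with which it is best aligned. The pivots are sought either among all nodes or within a small random sample. In their experiments the method appeared to follow the exact recovery threshold of the stochastic block model, and the two variants were hard to tell apart. Their theory, however, needs the eigenspace to lie within $2^{-k}/\sqrt n$ of the span of the cluster indicators, while their bound on this distance near the threshold is of order $1/\sqrt{\log n}$. They conjectured that pivoting behaves far better on these matrices than in the worst case.

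We show that, for a fixed number of equisized clusters and logarithmic degrees, the two variants have different thresholds. A small sample contains only typical nodes, and the randomized variant is optimal. It remains so for a growing number of clusters, under a condition on the signal-to-noise ratio. The full search instead finds the most atypical nodes in the graph. Their errors would cancel in the polar factor if they were arranged symmetrically, but we prove that the greedy order always prevents this. The axes are then off by an angle that does not shrink as the graph grows.

\section{Background and setup}

\begin{mydef}[Equisized stochastic block model]
Let $k\ge2$, $n=km$ and $0\le q<p\le1$. Split $[n]$ into clusters $\C_1,\dots,\C_k$ of size $m$. Join distinct nodes independently, with probability $p$ inside a cluster and $q$ otherwise. We write $A$ for the adjacency matrix, $D$ for the diagonal matrix of degrees, $A_N=D^{-1/2}AD^{-1/2}$, and $c(u)$ for the cluster of node $u$.
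\end{mydef}

An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$. \emph{Exact recovery} means that the output equals the true partition w.h.p. We use the quantities
\[
\Delta=m(p-q),\qquad d=\Delta+nq,\qquad R=m(\sqrt p-\sqrt q)^2,\qquad \snr=\Delta^2/d .
\]
Here $d$ is essentially the mean degree and $\snr$ is the Kesten--Stigum ratio. Since $\Delta^2=Rm(\sqrt p+\sqrt q)^2$,
\begin{equation}\label{eq:basic}
R\le\Delta\le d,\qquad mp\le\Delta^2/R,\qquad \snr\le4R .
\end{equation}
The \emph{logarithmic regime} is the case of fixed $k$ and fixed $\alpha>\beta>0$ with
\[
p=\alpha\log m/m,\qquad q=\beta\log m/m,\qquad s\equiv\sqrt\alpha-\sqrt\beta .
\]
There, exact recovery is possible if $s>1$ and impossible if $s<1$ \cite{abh,mns,as}.

We prove three theorems.
\begin{enumerate}
\item The randomized algorithm applied to $A$, with a suitable sample size, achieves exact recovery if $R\ge(1+\epsilon)\log n$ and $\snr/\log k\to\infty$ (Theorem~\ref{thm:rand}).
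\item In the logarithmic regime, for $A$ and for $A_N$, a growing sample of size $m^{o(1)}$ works for all $s>1$. A sample of size $m^\tau$ with $0<\tau\le1$ fails for $s$ slightly above $1$, and so does the deterministic algorithm (Theorem~\ref{thm:gap}).
\item In the logarithmic regime, for $s$ above an absolute constant, the deterministic algorithm succeeds and its pivot matrix has condition number $1+O(1/s)$, uniformly in $k$ (Theorem~\ref{thm:det}).
\end{enumerate}

\subsection{Related work}

Cluster assignment by CPQR goes back to Zha et al.\ \cite{zha}. The same pivot rule is the successive projection algorithm, which Gillis \& Vavasis \cite{gv} analyze under small worst-case noise. Such results do not reach the threshold, where some rows of the embedding have errors as large as the signal.

Semidefinite programs attain the threshold for fixed or slowly growing $k$ \cite{hwx,abkk}, and Guo et al.\ \cite{gfl} treat logarithmically many clusters. Spectral methods combined with likelihood information are also optimal, see \cite{gmzz,zhou}. Without such a step, Abbe et al.\ \cite{afwz} and Deng et al.\ \cite{dls} proved optimality for two clusters, and Zhang \cite{zhang} found the error exponent of spectral clustering with \texttt{k-means}. For many clusters, Mao \& Zhang \cite{mz} prove exact recovery from a plain spectral projection, with polylogarithmic losses. We know of no earlier threshold result for either CPQR variant.

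Our row-wise estimate is of the kind requested in \cite{dmy} and later developed in \cite{afwz,ds}. Its proof combines the Neumann series of Eldridge et al.\ \cite{ebw} with the leave-one-out method of \cite{afwz}. The large deviations of neighbor counts are those underlying \cite{as}. The new ingredients are an operator norm bound on the sampled rows, which is unaffected by the adaptive choice of pivots, and an analysis of greedy pivoting on the limiting shape of the embedding.

\section{Algorithm}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\rown{\cdot}$ for the largest row norm. The coordinates of a vector $x$ are $x(l)$, their mean is $\bar x$, and $\one$ is the all-ones vector. The matrix $G_\J$ consists of the rows of $G$ indexed by $\J$. Constants $C$ may change from line to line.

\begin{mydef}
Let $\X\subset\R^k$ be compact and span $\R^k$. A matrix $X=[x_1,\dots,x_k]$ is \emph{greedy} for $\X$ if each $x_j$ is a point of $\X$ farthest from the span of $x_1,\dots,x_{j-1}$. The component of a point orthogonal to this span is its \emph{residual at step $j$}. The residual of $x_j$ at step $j$ is denoted $g_j$.
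\end{mydef}

For finite $\X$ this is the pivot rule of the CPQR. A greedy matrix is invertible, so it has a unique polar factorization $X=UP$ with $U$ orthogonal and $P$ positive definite. We use two elementary facts. First, if $\|X-\Pi\|\le\zeta<1$ for a permutation matrix $\Pi$, then $\|U-\Pi\|\le2\zeta$, because the singular values of $X$ are within $\zeta$ of one. Second, pivoting is \emph{stable}: if $\X_i\to\X$ in Hausdorff distance, every limit point of greedy matrices for $\X_i$ is greedy for $\X$. This follows by induction on $j$, since the span of independent vectors varies continuously.

\begin{mylem}\label{lem:pivot}
Let $\zeta\le1/10$. Suppose each point of $\X$ is within $\zeta$ of some coordinate vector $e_a$, call $a$ its class, and suppose every class occurs. Let $j\le k$. Assume $x_1,\dots,x_{j-1}$ have distinct classes $a_1,\dots,a_{j-1}$ and $\|[x_i-e_{a_i}]_{i<j}\|\le\zeta$. Then $x_j$ has a new class $a$, and $\|g_j-e_a\|\le3\zeta$.
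\end{mylem}

\begin{proof}
A point of an old class has residual of norm at most $2\zeta$. If $a$ is new, a unit vector in the span of the earlier pivots has $a$th coordinate at most $\zeta/(1-\zeta)\le2\zeta$ in magnitude. Hence the residual of any point of class $a$ is within $3\zeta$ of $e_a$, and $1-3\zeta>2\zeta$.
\end{proof}

We also use three published inequalities.
\begin{itemize}
\item[(T1)] \cite[Corollary 3.12, Remark 3.13]{bvh}. Let a symmetric $n\times n$ matrix have independent centered entries bounded by one, with variances summing to at most $d$ in each row. Then its norm is at most $C(\sqrt d+\sqrt{\log n})$ with probability at least $1-1/n$.
\item[(T2)] \cite[Theorem 1.1]{kr}. Let $\xi$ be a sum of independent centered vectors of norm at most one, and let $v\ge2\Ex\|\xi\|+\|\Ex\xi\xi^T\|$. With $\psi(y)=\log(1+2\log(1+y))$ and $t>0$,
\[
\Pr\{\|\xi\|\ge\Ex\|\xi\|+t\}\le\exp(-t\,\psi(t/v)/4).
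\]
\item[(T3)] \cite[Theorem 3.6.1]{tropp}, combined with $\log Y\preceq Y-I$. For independent positive semidefinite $k\times k$ matrices $Y_i$ and $\lambda>0$,
\[
\Ex\Big\|\sum_iY_i\Big\|\le\lambda^{-1}\Big(\log k+\Big\|\sum_i(\Ex e^{\lambda Y_i}-I)\Big\|\Big).
\]
\end{itemize}

\subsection{Algorithm statement}

Let $V\in\R^{n\times k}$ hold orthonormal eigenvectors for the $k$ largest eigenvalues of $A$ or $A_N$. The algorithm of \cite{dmy} is the following.
\begin{enumerate}
\item Choose the candidate nodes. The \emph{deterministic} variant takes all of them. The \emph{randomized} variant draws $N$ nodes independently, taking $u$ with the leverage score probability $\|V^Te_u\|^2/k$.
\item Use a CPQR to compute a greedy matrix $X$ for the candidates' vectors $V^Te_u$.
\item Compute the polar factorization $X=UP$.
\item Assign each node $u$ to an index $i$ that maximizes $|(U^TV^Te_u)(i)|$.
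\end{enumerate}
Ties may be broken arbitrarily. The output is unchanged if the whole embedding is rotated or rescaled. In \cite{dmy}, $N=\gamma k\log(k/\delta)$ for an oversampling factor $\gamma$ and a failure probability $\delta$.

\subsection{Analysis}\label{sec:analysis}

Throughout this subsection $R\ge\frac12\log n$ and $\snr\to\infty$. Let $Z$ be the $n\times k$ indicator matrix of the clusters, and set
\[
W=Z/\sqrt m,\qquad B_*=\Delta I+mq\one\one^T,\qquad H=A-\Ex A,\qquad E=2H/\Delta .
\]
Then $A+pI=WB_*W^T+H$, and $B_*$ has eigenvalues $\Delta$ and $d$.

When the input is $A$, put $\Gamma=I$. We treat the input $A_N$ only in the logarithmic regime with $s\ge1$, and then put $\Gamma=dD^{-1}$ and let constants depend on $k,\alpha,\beta$. In that case $\alpha>1$, so Chernoff bounds place all degrees in $[d/C,Cd]$ w.h.p. Each degree has variance at most $d$, so also $\|(\Gamma-I)W\|_F=o(1)$ w.h.p. In both cases we set $\varepsilon=C/\sqrt{\snr}$ with $C$ large. By (T1), w.h.p.\ $\varepsilon$ exceeds any prescribed constant multiple of $\|E\|$ and of $d^{-1/2}$.

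\begin{mylem}\label{lem:row}
For each $\eta\in(0,1]$ there is $C_\eta$ such that, for large $n$, every node $u$ and every fixed $G\in\R^{n\times k}$ satisfy
\[
\|e_u^TEG\|\le\eta\rown G+C_\eta\|G\|/\sqrt m
\]
with probability at least $1-n^{-3}$.
\end{mylem}

\begin{proof}
Scale $G$ so that $\rown G+L\|G\|/\sqrt m=1$, with $L$ chosen below. Apply (T2) to $\xi=G^THe_u$. We have $\Ex\|\xi\|\le\sqrt d$ and $\|\Ex\xi\xi^T\|\le mp/L^2$. By \eqref{eq:basic} we may take $v=(\Delta^2/R)(2\,\snr^{-1/2}+L^{-2})$. For $t=\eta\Delta/4$ this gives $t/v=yR/\Delta$, where $y\to\infty$ as $L,\snr\to\infty$. Since $\psi$ is concave and $\psi(0)=0$, we have $t\psi(t/v)/4\ge\eta R\psi(y)/16$. This exceeds $3\log n$ for large $L$ and $n$. Finally, $\sqrt d+t\le\eta\Delta/2$ for large $n$.
\end{proof}

\begin{mylem}\label{lem:series}
Let $G_t=(\Gamma E)^t\Gamma Z$. Then w.h.p.
\[
\sum_{t\ge0}\rown{G_t}\le C,\qquad \rown{G_1-\Gamma EZ}+\sum_{t\ge2}\rown{G_t}=o(1).
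\]
For $\Gamma=I$ the same holds if the rows and columns of $E$ in a prescribed set are replaced by zeros.
\end{mylem}

\begin{proof}
Let $E^{(u)}$ be $E$ with row and column $u$ set to zero. Let $\Gamma^{(u)}$ be $\Gamma$ computed without the edges at $u$, with zero in position $u$ and in any undefined position. Then $G^{(u)}_t=(\Gamma^{(u)}E^{(u)})^t\Gamma^{(u)}Z$ is independent of row $u$ of $E$, and $\|G_t^{(u)}\|\le C\varepsilon^t\sqrt m$. Outside row $u$,
\[
G_{t+1}-G^{(u)}_{t+1}=(I-\Gamma^{(u)}\Gamma^{-1})G_{t+1}+\Gamma^{(u)}E^{(u)}(G_t-G_t^{(u)})+\Gamma^{(u)}Ee_ue_u^TG_t .
\]
Outside row $u$, the diagonal matrix $I-\Gamma^{(u)}\Gamma^{-1}$ has $O(d)$ nonzero entries of size $O(1/d)$, so its Frobenius norm is at most $\varepsilon$.

Let $a_t=\rown{G_t}$. Let $\delta_t$ be the maximum over $u$ of the Frobenius norm of $G_t-G_t^{(u)}$ with row $u$ omitted. Then $\delta_0\le\varepsilon a_0$ and $\delta_{t+1}\le\varepsilon(a_{t+1}+\delta_t+a_t)$, whence $\sum\delta_t\le4\varepsilon\sum a_t$. Apply Lemma~\ref{lem:row} to $G_t^{(u)}$ for all $u$ and all $t\le n$. As $E_{uu}=0$, w.h.p.
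\[
a_{t+1}\le C\eta(a_t+\delta_t)+C\varepsilon\delta_t+C\,C_\eta\varepsilon^t .
\]
For larger $t$ we use $a_t\le C\varepsilon^t\sqrt m$. Taking $t=0$ and $\eta=1$ gives $a_0+a_1\le C$. Summing over $t\ge1$ gives $\sum_{t\ge2}a_t\le C\eta+o(1)$ for every small fixed $\eta$.

Finally, $G_0^{(u)}-Z$ has bounded rows and norm $o(\sqrt m)$. Lemma~\ref{lem:row} and the bound on $\delta_0$ therefore give $\rown{E(G_0-Z)}=o(1)$. None of these estimates is affected by setting prescribed rows and columns of $E$ to zero.
\end{proof}

We now compare the embedding with its linearization
\[
y_u=e_{c(u)}+B_*^{-1}Z^THe_u=B_*^{-1}(Z^TAe_u+pe_{c(u)}).
\]

\begin{mylem}\label{lem:linear}
W.h.p.\ there is an orthogonal matrix $Q$ with $\|V-WQ\|=o(1)$ such that the points $\hat x_u=\sqrt m\,QV^Te_u$ satisfy
\[
\max_u\|\hat x_u\|\le C,\qquad\max_u\|\hat x_u-\Gamma_{uu}^{1/2}y_u\|=o(1).
\]
\end{mylem}

\begin{proof}
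Let $\Lambda$ hold the top $k$ eigenvalues of $A+pI$ or of $dA_N$, respectively. Each of these matrices is within $o(\Delta)$ of $WB_*W^T$, so $\Theta=\frac\Delta2\Lambda^{-1}$ has norm at most one. Put $Y=\Gamma^{1/2}V$ and $T=B_*W^TY\Lambda^{-1}$. The eigenvalue equation reads
\[
Y=\Gamma WT+\Gamma EY\Theta+F,
\]
where $F=0$ for $A$, and $F=-p\Gamma Y\Lambda^{-1}=O(1/m)$ for $A_N$. Iteration gives
\begin{equation}\label{eq:neumann}
\sqrt m\,Y=\sum_{t\ge0}G_tT\Theta^t+O(\sqrt m\,\|F\|).
\end{equation}
For $A$ we have $\|V-WT\|\le\varepsilon$, so the polar factor $Q$ of $T$ satisfies $\|T-Q\|\le\varepsilon$. For $A_N$, the Davis--Kahan theorem gives $Q$ with $V=WQ+o(1)$. Then $Y=WQ+o(1)$, and the eigenvalue equation gives $T=Q+o(1)$. In both cases $W^TY=T+o(1)$, so
\[
T\Lambda^{-1}=W^TY\Lambda^{-1}+o(1/\Delta)=B_*^{-1}T+o(1/\Delta)=B_*^{-1}Q+o(1/\Delta).
\]
By \eqref{eq:neumann} and Lemma~\ref{lem:series}, $\sqrt m\,YQ^T=\Gamma(Z+HZB_*^{-1})+o(1)$ in the norm $\rown\cdot$, and its rows are bounded.
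\end{proof}

When $k$ grows, small errors in individual rows are not enough, since $k$ of them can add up to a large matrix. The next lemma controls all sampled rows at once, and hence any choice of pivots among them.

\begin{mylem}\label{lem:sample}
Let the input be $A$ and let $\log k\le L=o(\snr)$. Let $\J$ be a set of nodes, independent of $A$, with $O(L)$ nodes in each cluster. Then w.h.p.\ $\|(\sqrt m\,VQ^T-Z)_\J\|=o(1)$.
\end{mylem}

\begin{proof}
We first show that a fixed matrix $G$ with $G_\J=0$ satisfies
\begin{equation}\label{eq:block}
\Ex\|(EG)_\J\|\le C\sqrt{L/\snr}\,\big(\rown G+\|G\|/\sqrt m\big).
\end{equation}
Write $G_v^T$ for the rows of $G$ and $b=\rown G$. By symmetrization we may, at the cost of a constant factor, replace each $H_{uv}$ with $u\in\J$, $v\notin\J$ by $A_{uv}$ times an independent standard Gaussian. Given $A$, the rows $\xi_u$ of the resulting product are independent Gaussians with covariances $\Sigma_u=\sum_vA_{uv}G_vG_v^T$.

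Let $\lambda^{-1}=8\max_u\tr\Sigma_u$, so that $\Ex e^{2\lambda\|\xi_u\|^2}\le\sqrt2$. The inequality $e^{\lambda\xi\xi^T}\preceq I+\lambda e^{\lambda\|\xi\|^2}\xi\xi^T$ and Cauchy--Schwarz give $\Ex e^{\lambda\xi_u\xi_u^T}\preceq I+3\lambda\Sigma_u$. By (T3), given $A$,
\[
\Ex\Big\|\sum_{u\in\J}\xi_u\xi_u^T\Big\|\le8\log k\,\max_u\tr\Sigma_u+3\Big\|\sum_{u\in\J}\Sigma_u\Big\| .
\]
The expected maximum degree is $O(d)$, so the first term has mean $O(b^2dL)$. For the second, note that $\sum_{u\in\J}\Ex A_{uv}=O(Ld/m)$ for each $v$. Applying (T3) to the matrices $A_{uv}G_vG_v^T$ with $\lambda=b^{-2}$ bounds its mean by $O(b^2\log k+Ld\|G\|^2/m)$. This proves \eqref{eq:block}.

Now let $E'$ be $E$ with the rows and columns in $\J$ set to zero. Let $G_0'$ be $Z$ with the rows in $\J$ set to zero, and $G_{t+1}'=E'G_t'$. These matrices are independent of the edges meeting $\J$. By Lemma~\ref{lem:series}, $\sum_t(\rown{G'_t}+\|G_t'\|/\sqrt m)\le C$ w.h.p. So \eqref{eq:block} and Markov's inequality give $\sum_t\|(EG_t')_\J\|=o(1)$ w.h.p.

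The numbers $r_t=\|G_t-G_t'\|$ satisfy $r_0=O(\sqrt L)$ and $r_{t+1}\le\varepsilon r_t+\|(EG_t')_\J\|$. Since $\varepsilon\sqrt L=o(1)$, we get $\sum_{t\ge1}r_t=o(1)$. As $(G_t')_\J=0$, equation \eqref{eq:neumann} bounds the norm in the statement by $\varepsilon r_0+2\sum_{t\ge1}r_t$.
\end{proof}

The assignment step takes absolute values, so we must also exclude large negative coordinates. This turns out to cost nothing in the exponent.

\begin{mylem}\label{lem:margin}
If $R\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$ and $\log k=o(R)$, there is $\delta>0$ such that w.h.p.\ $y_u(c(u))\ge|y_u(b)|+\delta$ for all $u$ and all $b\ne c(u)$.
\end{mylem}

\begin{proof}
Let $a=c(u)$, $h=Z^THe_u$ and $w=2mq/d\in[0,1)$. Then
\[
y_u(a)-y_u(b)=1+\frac{h(a)-h(b)}\Delta,\qquad y_u(a)+y_u(b)=1+\frac{h(a)+h(b)-w\ip\one h}\Delta .
\]
Put $\phi(\lambda)=e^\lambda-1-\lambda$. After centering, a binomial variable with mean at most $\mu$ has log moment generating function at most $\mu\phi$. For $\lambda>0$, the first expression is therefore at most $\delta$ with probability at most
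\begin{equation}\label{eq:chernoff}
\exp\big(-\lambda(1-\delta)\Delta+mp\,\phi(-\lambda)+mq\,\phi(\lambda)\big).
\end{equation}
For the second expression, the last two terms are replaced by
\[
m(p+q)\phi(-(1-w)\lambda)+(k-2)mq\,\phi(w\lambda).
\]
We have $\phi(-(1-w)\lambda)\le\min\{\phi(-\lambda),(1-w)^2\phi(\lambda)\}$, $\phi(w\lambda)\le w^2\phi(\lambda)$, and $(k-2)w\le2(1-w)$. Since $(1-w)^2+2w(1-w)\le1$, the bound \eqref{eq:chernoff} holds again.

Take $\lambda=\min\{\lambda_*,\lambda_0\}$, where $\lambda_*=\frac12\log(p/q)$ and $\lambda_0$ is a large constant. Then $mp(e^{-\lambda}-1)+mq(e^\lambda-1)\le-(1-2e^{-\lambda_0})R$. Also $\lambda\Delta/R=\lambda\coth(\lambda_*/2)\le\lambda_0+2$. So \eqref{eq:chernoff} is at most $\exp(-(1-2e^{-\lambda_0}-\delta(\lambda_0+2))R)$. Choose $\lambda_0$ and then $\delta$ so that the union bound over the $2nk$ events tends to zero.
\end{proof}

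\begin{mythm}\label{thm:rand}
Fix $\epsilon>0$ and $\gamma>1$. Consider equisized block models in which $k,p,q$ may depend on $n$, and suppose
\[
m(\sqrt p-\sqrt q)^2\ge(1+\epsilon)\log n,\qquad N\to\infty,\qquad\gamma\log k\le N/k=o(\snr).
\]
Then the randomized algorithm applied to $A$ with $N$ samples achieves exact recovery. Moreover, w.h.p.\ it selects one pivot from each cluster, and the pivot matrix has condition number $1+o(1)$.
\end{mythm}

\begin{proof}
Put $L=N/k$. The hypotheses give $L\to\infty$, $\snr\to\infty$ and, by \eqref{eq:basic}, $\log k=o(R)$. Cluster $a$ has sampling probability at least $\|V^TWe_a\|^2/k=(1-o(1))/k$. Some cluster is therefore missed with probability at most $ke^{-(1-o(1))L}=o(1)$.

The sampling distribution depends on $A$, and we remove this dependence by rejection sampling. Node $u$ has probability $\|\hat x_u\|^2/n$, and w.h.p.\ $\|\hat x_u\|^2\le C_1$ for all $u$. Generate the sample by proposing uniform nodes and accepting $u$ with probability $\|\hat x_u\|^2/C_1$. The acceptance rate is $1/C_1$, so w.h.p.\ the sample lies in the set $\J$ of the first $\lceil2C_1N\rceil$ proposals. This set is independent of $A$. By a Chernoff bound it has $O(L)$ nodes in every cluster w.h.p.

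Lemmas~\ref{lem:sample} and \ref{lem:pivot} now show that the pivots among the points $\hat x_u$ come from distinct clusters, and that $\|X-\Pi\|=o(1)$ for a permutation matrix $\Pi$. Hence $\|U-\Pi\|=o(1)$. By Lemma~\ref{lem:linear}, $U^T\hat x_u=\Pi^Ty_u+o(1)$ uniformly in $u$. Lemma~\ref{lem:margin} completes the proof.
\end{proof}

\begin{myrem}
Whenever $\snr/\log k\to\infty$, the choice $N=\gamma k\log(k/\delta)$ is admissible if $\delta\to0$ slowly enough. For $p=\alpha\log m/m$ and $q=\beta\log m/m$, the theorem gives the optimal condition $\sqrt\alpha-\sqrt\beta>1$ for all $k$ with $k\log k=o(\log m)$. For $q=O(p/k)$ and $k\to\infty$, it allows any $k=n^{o(1)}$ once $mp\ge(1+\epsilon)\log n$. For constant $p>q$, it allows $k=o(\sqrt{n/\log n})$.
\end{myrem}

\subsection{Connections to large deviations}

From now on we work in the logarithmic regime with $s\ge1$. Let $\omega=0$ for the input $A$ and $\omega=\frac12$ for $A_N$. For $z\in[0,\infty)^k$ define
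\[
B=(\alpha-\beta)I+\beta\one\one^T,\qquad\sigma(z)=\ip\one{B^{-1}z}=\frac{\ip\one z}{\alpha+(k-1)\beta},\qquad\Phi(z)=\frac{B^{-1}z}{\sigma(z)^\omega}.
\]
The \emph{profile} of node $u$ is its scaled vector of neighbor counts, $z_u=Z^TAe_u/\log m$. Lemma~\ref{lem:linear} says that $\hat x_u=\Phi(z_u)+o(1)$ uniformly in $u$. Define the rates
\[
I_a(z)=\sum_l\Big(z(l)\log\frac{z(l)}{B_{al}}-z(l)+B_{al}\Big).
\]
Their minimum over $a$ is attained at a largest coordinate of $z$, and equals
\begin{equation}\label{eq:rate}
I_{\min}(z)=\sum_l\Big(z(l)\log\frac{z(l)}\beta-z(l)+\beta\Big)+\alpha-\beta-\log\frac\alpha\beta\cdot\max_lz(l).
\end{equation}
We say the search has \emph{exponent} $\tau\in[0,1]$ if $N=m^{\tau+o(1)}$ and $N\to\infty$. The deterministic algorithm is given exponent $1$. Set
\[
K_a=\{z:I_a(z)\le\tau\},\qquad\X=\Phi(K_1\cup\dots\cup K_k).
\]
Each $K_a$ is compact and convex, and omits $0$ because $\alpha>1$. The set $\X$ contains every $e_a$ and is invariant under coordinate permutations. All its points have positive coordinate sum.

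\begin{mylem}\label{lem:cloud}
(i) Let $c>0$. A fixed open subset of $(0,\infty)^k$ that contains a point with $I_a<1-c$ contains the profiles of at least $m^c$ nodes of $\C_a$ w.h.p.

(ii) The set of profiles of the candidates in $\C_a$ converges in probability to $K_a$ in Hausdorff distance.
\end{mylem}

\begin{proof}
The coordinates of a profile are independent scaled binomials. By Chernoff's bound and Stirling's formula, for $u\in\C_a$ we have $\Pr\{z_u\in F\}\le m^{-\inf_FI_a+o(1)}$ for closed $F$, and the reverse inequality for open $F$.

For (i), fix a set $S\subset\C_a$ of $\lceil m/\log^3m\rceil$ nodes. W.h.p.\ none of them has more than $\log m/\log\log m$ neighbors in $S$. Ignoring the edges inside $S$ thus changes their profiles by $o(1)$. It also makes these profiles independent and preserves the above estimates. Apply a Chernoff bound to the number falling in a small ball around the given point.

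For (ii), w.h.p.\ all sampling probabilities lie between $1/(Cn)$ and $C/n$. The upper estimate and a union bound show that no candidate lies outside a fixed neighborhood of $K_a$. If $\tau>0$, every ball centered in $K_a$ contains a positive point with $I_a<\tau$. By (i) it contains $m^c$ profiles for some $c>1-\tau$, and so contains a candidate w.h.p. Finitely many such balls cover $K_a$. If $\tau=0$, then $K_a$ is a single point and it suffices that $N\to\infty$.
\end{proof}

By stability, the computed pivot matrix is w.h.p.\ within $o(1)$ of the compact set of greedy matrices for $\X$. We next describe these matrices when $\tau>0$. Each pivot $x_j$ maximizes $\ip{g_j}\cdot$ on $\X$, with maximum $\|g_j\|^2$, so the following lemma applies to it.

\begin{mylem}\label{lem:lagrange}
Let $\tau>0$. Suppose $x=\Phi(z)$, with $z\in K_a$, maximizes $\ip g\cdot$ on $\X$, and $\ip gx>0$. Then $z>0$, $I_{\min}(z)=\tau$, and for some $\lambda>0$
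\begin{equation}\label{eq:lagrange}
\Big(\log\frac{z(l)}{B_{al}}\Big)_l=\lambda B^{-1}\Big(g-\omega\frac{\ip g{B^{-1}z}}{\sigma(z)}\one\Big).
\end{equation}
Furthermore $g(a)=\max_lg(l)$, and there is an increasing, strictly convex function $f$ with
\[
x(l)=f(g(l))\quad(l\ne a),\qquad x(a)>f(g(a)).
\]
If $g$ is not constant, then $f(\bar g)<0$.
\end{mylem}

\begin{proof}
The function $F=\ip g{\Phi(\cdot)}$ is homogeneous of degree $1-\omega>0$. If $I_{\min}(z)<\tau$ we could scale $z$ up, so $I_{\min}(z)=I_a(z)=\tau$. In particular $z(a)$ is a largest coordinate. If $z(l)=0$, replace $z$ by $(1+C\delta)z+\delta e_l$. For large $C$ and small $\delta$ this increases $F$ and changes $I_a$ by $\delta\log\delta+O(\delta)<0$, which is impossible. So $z>0$, and \eqref{eq:lagrange} is the Lagrange condition. It has the form $z(l)=B_{al}e^{tg(l)+t_0}$ with $t>0$.

Suppose $g(l)>g(a)$. If $z(l)<z(a)$, swapping these coordinates increases $F$. If $z(l)=z(a)$, then $z\in K_l$, and the Lagrange condition for $K_l$ gives $z(l)>z(a)$. Both are impossible.

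Since $B^{-1}z=(z-\beta\sigma\one)/(\alpha-\beta)$ with $\sigma=\sigma(z)$, we may take
\[
f(y)=\frac{\beta\,(e^{ty+t_0}-\sigma)}{(\alpha-\beta)\sigma^\omega}.
\]
Finally, $\sigma$ is the average of the numbers $e^{tg(l)+t_0}$ with weights proportional to $B_{al}$. The extra weight is on a largest coordinate of $g$, so Jensen's inequality gives $\sigma>e^{t\bar g+t_0}$ for nonconstant $g$.
\end{proof}

In particular, $a$ is the unique largest coordinate of $x$. We call it the \emph{label} of $x$. No $g_j$ is constant: $g_1=x_1$ has a unique largest coordinate, and the later $g_j$ are orthogonal to $x_1$, which has positive sum.

At step $j$ we call the coordinates $l<j$ the \emph{head} and the coordinates $l\ge j$ the \emph{tail}.

\begin{mylem}\label{lem:shape}
Let $\tau>0$ and let $X$ be greedy for $\X$. After a permutation of the coordinates,
\[
x_j(j)\ge x_j(j+1)=\dots=x_j(k)\qquad\text{for all }j<k.
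\]
If $x_j$ has label $j<k$ and $v=g_j-x_j$, then for every $i<j$
\begin{equation}\label{eq:sign}
\operatorname{sign}\big(v(i)-v(k)\big)=\operatorname{sign}\big(x_j(i)-x_j(k)\big).
\end{equation}
\end{mylem}

\begin{proof}
By induction the earlier pivots are constant on the tail. The norm of the residual of $\Phi(z)$ therefore depends on the tail of $z$ only through its sum and its sum of squares. We use a three-coordinate argument of the kind familiar from entropy inequalities \cite{ht}.

Let $x_j=\Phi(z)$, and suppose the tail of $z$ has entries $z_1\ge z_2>z_3$, with $z_1$ its largest. Move these entries slightly along the circle that preserves their sum and sum of squares, with velocity $(z_2-z_3,\,z_3-z_1,\,z_1-z_2)$. Then $z_1$ increases. The derivative of $\sum z_i\log z_i$ is
\[
(z_2-z_3)\log z_1-(z_1-z_3)\log z_2+(z_1-z_2)\log z_3,
\]
which is negative as soon as $z_1>z_2$, by concavity. So \eqref{eq:rate} drops below $\tau$ while the residual stays maximal, contrary to Lemma~\ref{lem:lagrange}. Hence all tail entries but the largest are equal. Permute the tail to put the largest first.

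For \eqref{eq:sign}, write $g=g_j$ and consider the strictly concave function $\varphi(y)=y-f(y)$. We have $v(l)=\varphi(g(l))$ for $l\ne j$. The vector $v$ lies in the span of the earlier pivots, so it is constant on the tail, and $\varphi(g(j))>v(j)=v(k)=\varphi(g(k))$. By concavity, $\varphi(y)-\varphi(g(k))$ has the sign of $y-g(k)$ for all $y\le g(j)$. Take $y=g(i)$ and use that $f$ is increasing.
\end{proof}

\subsection{Connections to orthogonal cone structure}

In \cite{dmy} the clusters are modeled as narrow cones around orthogonal axes. At the threshold these cones are as wide as possible, and every two of them touch. This leaves almost no freedom in the choice of axes. In this subsection $s=1$ and $0<\tau\le1$.

\begin{mydef}
Let $\Omega_a=\{B^{-1}z:z>0,\ I_a(z)<1\}$. An orthogonal matrix $U=[u_1,\dots,u_k]$ is \emph{ideal} if there is a permutation $\pi$ such that $|\ip{u_j}y|=\max_i|\ip{u_i}y|$ for all $j$ and all $y\in\Omega_{\pi(j)}$.
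\end{mydef}

\begin{mylem}\label{lem:ideal}
If $U$ is ideal, there are signs $\chi_j$ and a number $\kappa\in\{0,2/k\}$, with $\kappa=0$ when $k\le4$, such that $\chi_ju_j=e_{\pi(j)}-\kappa\one$. Moreover,
\begin{equation}\label{eq:dominant}
\ip{e_a-\kappa\one}y\ge|\ip{e_b-\kappa\one}y|\qquad\text{for all $a,b$ and all }y\in\overline{\Omega_a}.
\end{equation}
\end{mylem}

\begin{proof}
The function $\ip{u_j}\cdot$ does not vanish on the convex set $\Omega_{\pi(j)}$. Let $\chi_j$ be its sign, and put $u'_{\pi(j)}=\chi_ju_j$. For $a\ne b$, the function $\ip{u_a'-u_b'}\cdot$ is nonnegative on $\Omega_a$ and nonpositive on $\Omega_b$.

Let $z(a)=z(b)=\sqrt{\alpha\beta}$, and $z(l)=\beta$ otherwise. Then $I_a(z)=I_b(z)=s^2=1$, so $B^{-1}z$ lies on both boundaries. The boundary of $\Omega_a$ is smooth there, with inward normal $e_a-e_b$. Hence $u_a'-u_b'$ is a positive multiple of $e_a-e_b$, and comparing lengths shows they are equal. The orthogonal matrix $[u_1',\dots,u_k']$ thus fixes $\one^\perp$ pointwise, so it is $I$ or $I-\frac2k\one\one^T$. This also gives \eqref{eq:dominant}.

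In the second case, the nonzero function $\ip{e_a+e_b-\frac4k\one}\cdot$ is nonnegative near $e_a$. This forces $1-4/k>0$.
\end{proof}

The following lemma is the main step toward the negative result.

\begin{mylem}\label{lem:main}
No greedy matrix for $\X$ has an ideal polar factor.
\end{mylem}

\begin{proof}
Order the coordinates as in Lemma~\ref{lem:shape}, so that $x_j$ has label at most $j$. Put $\sigma_j=\ip\one{x_j}>0$, and $b_j=x_j(k)$ for $j<k$. Call $x_j$ \emph{regular} if it has label $j$, all its other coordinates are negative, and, when $j<k$, $b_j$ is its smallest coordinate. The first pivot is regular, since $g_1=x_1$ and $b_1=f(b_1)<f(\bar g_1)<0$.

\medskip\noindent\emph{Step 1: consequences of regularity.}
Suppose $x_1,\dots,x_{j-1}$ are regular, where $2\le j\le k$, and let $r=k-j+1$ be the length of the tail. For $i<j$, the vector $x_i-b_i\one$ is nonnegative and supported on the first $i$ coordinates. So $\ip{x_i}x<0$ whenever $x$ has positive sum and its first $i$ coordinates are negative. The Gram matrix of $x_1,\dots,x_{j-1}$ is thus positive definite with negative off-diagonal entries, and its inverse is entrywise nonnegative. It follows that
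\begin{equation}\label{eq:obtuse}
\text{if $x_j$ has negative head, then }g_j=x_j+\sum_{i<j}\gamma_ix_i\text{ with all }\gamma_i\ge0 .
\end{equation}

Let $\nu$ be the vector that equals one on the tail and is orthogonal to $x_1,\dots,x_{j-1}$. The matrix $(x_i(l))_{i,l<j}$ has negative off-diagonal entries and positive row sums, so it has a nonnegative inverse. It maps the heads of $\nu$ and $\one-\nu$ to the positive vectors $(r|b_i|)_i$ and $(\sigma_i)_i$. Hence $0<\nu(i)<1$ for $i<j$. The equation $\ip{x_1}\nu=0$ reads $(\sigma_1+k|b_1|)\nu(1)=k|b_1|\bar\nu$, so $\nu(1)<\bar\nu$.

The residual space at step $j$ is the orthogonal sum of the span of $\nu$ and the zero-sum vectors supported on the tail. With $\theta=\ip\nu{x_j}/\|\nu\|^2$, we therefore have
\begin{equation}\label{eq:head}
g_j(i)=\theta\nu(i)\quad(i<j),\qquad\bar g_j=\theta\bar\nu .
\end{equation}

\medskip
Now assume that $X=UP$ with $U$ ideal. Put $\tilde x_j=x_j-\kappa\sigma_j\one$, the image of $x_j$ under the orthogonal matrix $I-\kappa\one\one^T$. Then $P_{ij}=\chi_i\tilde x_j(\pi(i))$. Since $\tau\le1$, inequality \eqref{eq:dominant} gives
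\begin{equation}\label{eq:label}
\tilde x_j(a)\ge|\tilde x_j(l)|\quad\text{for all $l$, where $a$ is the label of }x_j .
\end{equation}
For a regular $x_i$ with $i<k$, let $h_i=-\tilde x_i(k)=\kappa\sigma_i+|b_i|$. With the convention $1/0=\infty$,
\begin{equation}\label{eq:spread}
x_i(i)-b_i\ge\sigma_i+(k-i+1)|b_i|\ge\min\{1/\kappa,\,k-i+1\}\,h_i .
\end{equation}
We show by induction on $j$ that $x_j$ is regular, $\chi_j=1$ and $\pi(j)=j$. The last property follows from the first two, because $P_{jj}>0$.

\medskip\noindent\emph{Step 2: the first pivot.}
Suppose $\chi_1=-1$. Then $\pi(1)\ne1$ and $P_{11}=h_1$. Put $t=\tilde x_1(1)$ and $l=\pi^{-1}(1)$. We have $|P_{l1}|=t$, so $P_{ll}>t^2/h_1$ by positive definiteness. The first pivot has maximal norm, so
\[
t^2+t^4/h_1^2<\|x_l\|^2\le\|x_1\|^2=t^2+(k-1)h_1^2 .
\]
By \eqref{eq:spread}, $t/h_1\ge k-1$ if $\kappa=0$. Otherwise $k\ge5$ and $t/h_1\ge k/2-1$. In either case $(t/h_1)^4\ge k-1$, a contradiction.

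\medskip
Let $j\ge2$ and assume the claim for all smaller indices. The symmetry of $P$ gives
\begin{equation}\label{eq:symm}
\tilde x_l(i)=-\chi_lh_i\qquad(i<l\le j).
\end{equation}
With regularity, this implies $h_1\le\dots\le h_{j-1}$.

\medskip\noindent\emph{Step 3: $\chi_j=1$.}
Suppose $\chi_j=-1$. By \eqref{eq:symm}, $x_j$ has positive head. Lemma~\ref{lem:lagrange} gives $g_j(1)>\bar g_j$, whether or not the label is $1$. So $\theta<0$ by \eqref{eq:head}.

First let the label be $j$. Since $\ip\nu{x_j}<0$, we must have $j<k$ and $b_j<0$. For $v=g_j-x_j$, equation \eqref{eq:sign} gives $v(k)<v(i)=\theta\nu(i)-x_j(i)<0$ for all $i<j$. Then every coordinate of $v$ is negative, contradicting $\ip\nu v=0$.

Next let the label be $a<j$, and put $h=h_{j-1}$. The largest coordinate of $g_j$ is $\theta\nu(a)<0$. By \eqref{eq:label} and \eqref{eq:symm}, $|\tilde x_j(l)|\le h$ for all $l$, so $x_j(l)\ge-h$. As the head of $x_j$ is positive, the identity $\|g_j\|^2=\ip{g_j}{x_j}$ gives $\|g_j\|\le h\sqrt r$.

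Let $x'\in\X$ be $x_{j-1}$ with coordinates $j-1$ and $j$ swapped. We show that $x'$ would be a better pivot. If $r\ge2$, then by \eqref{eq:spread} the zero-sum part of its tail has norm at least
\[
\min\{1/\kappa,\,r+1\}\,h\sqrt{1-1/r}>h\sqrt r .
\]
The last inequality holds because $(r+1)^2$ and $\frac14\max\{5,r+1\}^2$ both exceed $r^2/(r-1)$.

If $r=1$, the norm of the last residual is proportional to the absolute determinant. Let
\[
\mathcal D(t)=\det\big[\tilde x_1,\dots,\tilde x_{k-1},(-h_1,\dots,-h_{k-1},t)^T\big].
\]
The last column is $-\tilde x_k$ for $t=P_{kk}$, and it is $(I-\kappa\one\one^T)x'$ for $t=P_{k-1,k-1}$. The affine function $\mathcal D$ has a principal minor of $P$ as its slope, and $\mathcal D(P_{kk})=\det P>0$. Since $P_{kk}\le h$ and $P_{k-1,k-1}P_{kk}>h^2$, we have $P_{k-1,k-1}>P_{kk}$. So $x'$ again has the larger residual, a contradiction.

\medskip\noindent\emph{Step 4: $x_j$ is regular.}
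We first check that $\kappa\sum_{i<j}(1-\nu(i))<1$. For $\kappa=2/k$ this says $\bar\nu>1/2$. The vector $\nu-2\bar\nu\one$ is orthogonal to $\tilde x_1,\dots,\tilde x_{j-1}$. Its head is therefore $r(1-2\bar\nu)P_0^{-1}(h_i)_{i<j}$, where $P_0$ is the leading block of $P$ of order $j-1$. By \eqref{eq:symm}, $P_0$ has negative off-diagonal entries, so $P_0^{-1}$ is nonnegative. If $\bar\nu\le1/2$, then $\nu-2\bar\nu\one$ would be nonnegative, although its sum is negative.

By \eqref{eq:symm}, $x_j(i)=\kappa\sigma_j-h_i$ for $i<j$. Hence
\[
\ip\nu{x_j}=\sigma_j-\sum_{i<j}(1-\nu(i))x_j(i)>0,
\]
so $\theta>0$ and $g_j(1)<\bar g_j$. By \eqref{eq:label} the label is $j$. Lemma~\ref{lem:lagrange} then gives $x_j(1)<0$. Since the $h_i$ are nondecreasing, the whole head is negative. By \eqref{eq:obtuse}, $v=g_j-x_j$ is a nonnegative combination of regular pivots, so $v(i)\ge v(k)$. If $j<k$, equation \eqref{eq:sign} gives $b_j\le x_j(i)<0$ for all $i<j$. This completes the induction.

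\medskip\noindent\emph{Step 5: the last two pivots.}
We now have $U=I-\kappa\one\one^T$. If $\kappa=2/k$, then $\one^TP\one=-\sum_j\sigma_j<0$. So $\kappa=0$, and $X=P$ is symmetric and positive definite.

Let $x'$ and $g'$ be $x_{k-1}$ and $g_{k-1}$ with their last two coordinates swapped. This swap fixes the earlier pivots, so $x'$ is another maximizer at step $k-1$, with residual $g'$. By the symmetry of $X$, we have $x_k=x'+te_k$ for some $t$. The last pivot maximizes the absolute determinant, which forces $t\ge0$. By \eqref{eq:obtuse}, or trivially when $k=2$, the vector $g_{k-1}$ has positive sum. Its largest coordinate $g'(k)$ is thus positive. If $t>0$, then $x_k$ would have a larger residual than $x'$ at step $k-1$. Hence $x_k=x'$.

So $x_k$ maximizes both $\ip{g'}\cdot$ and $\ip{g_k}\cdot$ on $\X$. Since $\omega<1$, the right side of \eqref{eq:lagrange} is an injective linear function of $\lambda g$. Therefore $g'$ is parallel to $g_k$, and so orthogonal to $x_{k-1}$. But
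\[
\ip{g'}{x_{k-1}}=\ip{g_{k-1}}{x_k}<0,
\]
because $g_{k-1}$ is a nonzero nonnegative combination of $x_1,\dots,x_{k-1}$, each of which has negative inner product with $x_k$. This contradiction proves the lemma.
\end{proof}

\subsection{Recovery with a fixed number of clusters}

\begin{mythm}\label{thm:gap}
Consider the logarithmic regime with fixed $k\ge2$ and $\beta>0$. Apply the algorithm to $A$ or to $A_N$, with search exponent $\tau$.
\begin{enumerate}
\item[(i)] If $\tau=0$, it achieves exact recovery whenever $\sqrt\alpha-\sqrt\beta>1$.
\item[(ii)] If $0<\tau\le1$, there are $\eta,c>0$, depending on $k,\beta,\tau$, with the following property. Whenever $1\le\sqrt\alpha-\sqrt\beta\le1+\eta$, w.h.p.\ at least $m^c$ nodes are misclassified under every matching of output labels to clusters.
\end{enumerate}
In particular, the deterministic algorithm misses the information theoretic threshold for every such $k$ and $\beta$.
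\end{mythm}

\begin{proof}
If $\tau=0$, then $\X=\{e_1,\dots,e_k\}$. By Lemma~\ref{lem:cloud} and stability, $U$ is within $o(1)$ of a permutation matrix. Lemmas~\ref{lem:linear} and \ref{lem:margin} give (i), since the factors $\Gamma_{uu}$ are bounded below.

For (ii), let $\alpha_0=(1+\sqrt\beta)^2$, and let $\mathcal U$ be the compact set of polar factors of greedy matrices for $\X$ at $\alpha_0$. By Lemma~\ref{lem:main}, for every $U\in\mathcal U$ and every permutation $\pi$ there are $j$ and $z>0$ with
\begin{equation}\label{eq:witness}
I_{\pi(j)}(z)<1-c,\qquad|\ip{u_j}{\Phi(z)}|<\max_i|\ip{u_i}{\Phi(z)}|-c
\end{equation}
for some $c>0$. These inequalities persist under small changes of $z$, $U$ and $\alpha$. By compactness, we can choose one $c>0$ and finitely many open balls in $(0,\infty)^k$ as follows. For every $\alpha$ near $\alpha_0$, every $U$ near $\mathcal U$ and every $\pi$, there is a $j$ for which \eqref{eq:witness} holds throughout one of the balls.

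The set $\X$ varies continuously with $\alpha$. By stability and Lemma~\ref{lem:cloud}(ii), for fixed $\alpha\ge\alpha_0$ close enough to $\alpha_0$, the computed $U$ is near $\mathcal U$ w.h.p. By Lemma~\ref{lem:cloud}(i), the corresponding ball contains the profiles of $m^c$ nodes of $\C_{\pi(j)}$. Since $\hat x_u=\Phi(z_u)+o(1)$, none of these nodes is assigned to $j$.
\end{proof}

\begin{myrem}
The gap can be small. For $k=2$, $\alpha=4$, $\beta=1$, $\tau=1$ and input $A$, an approximate solution of \eqref{eq:lagrange} gives $x_1\approx(1.842,-0.259)$ and $x_2\approx(-0.226,1.842)$. The polar factor is then a rotation by about half a degree. This calculation is only an illustration, but it is consistent with the similar performance of the two variants reported in \cite{dmy}.
\end{myrem}

Finally, we bound the loss of the deterministic algorithm independently of $k$. Each pivot has an error of order $1/s$, and $k$ aligned errors would have norm of order $\sqrt k/s$. Greedy pivoting avoids this because it pushes successive pivots in orthogonal directions.

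\begin{mythm}\label{thm:det}
There are absolute constants $s_0$ and $C$ with the following property. In the logarithmic regime, for any fixed $k\ge2$ and $s\ge s_0$, the deterministic algorithm applied to $A$ or $A_N$ achieves exact recovery. W.h.p.\ it selects one pivot from each cluster, and the pivot matrix has condition number at most $1+C/s$.
\end{mythm}

\begin{proof}
All implied constants in this proof are absolute. For $z\in K_a$ we have $\sum_l(\sqrt{z(l)}-\sqrt{B_{al}})^2\le I_a(z)\le1$. Hence $\|z-Be_a\|\le3\sqrt\alpha$ and $|\sqrt{\sigma(z)}-1|\le1/\sqrt\alpha\le1/s$. Since $\|B^{-1}\|\le1/(s\sqrt\alpha)$, both $B^{-1}z$ and $\Phi(z)$ are within $O(1/s)$ of $e_a$.

Let $X$ be greedy for $\X$, with $x_i=\Phi(z_i)$. Put $\zeta=C_0/s$, where $C_0$ is large and $s_0$ is much larger. We show by induction on $j$ that, after relabeling, $\|[x_i-e_i]_{i\le j}\|\le\zeta$. By the inductive hypothesis and Lemma~\ref{lem:pivot}, we may assume for all $i\le j$ that $z_i\in K_i$ and that the orthonormal vectors $q_i=g_i/\|g_i\|$ satisfy $q_i=e_i+O(\zeta)$.

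Write $M=(\alpha-\beta)B^{-1}=I-w\one\one^T$. Here $0<w<1/k$, $\|M\|\le1$ and $k\beta(1-kw)\le\alpha$. By \eqref{eq:lagrange}, the vector $\ell_i$ with entries $\log(z_i(l)/B_{il})$ is
\[
\ell_i=t_i\big(Mq_i-\theta_i(1-kw)\one\big),\qquad t_i>0,\quad\theta_i=\omega(1+O(\zeta)).
\]
The $i$th entry of the bracket is at least $1-w-\frac12(1-kw)-O(\zeta)\ge\frac13$, while $\ell_i(i)\le3/\sqrt\alpha$. So $t_i\le9/\sqrt\alpha$, and all entries of $\ell_i$ lie in $[-1,1]$. With entrywise exponentials,
\[
z_i-Be_i=\beta\ell_i+\beta(e^{\ell_i}-\one-\ell_i)+(\alpha-\beta)(e^{\ell_i(i)}-1)e_i .
\]
Collect each of the three terms into a matrix with columns $i\le j$. The first has norm at most $(9/\sqrt\alpha)(\beta+k\beta(1-kw))=O(\sqrt\alpha)$, since the $q_i$ are orthonormal. The second has nonnegative entries bounded by $2\beta t_i^2\big((Mq_i)(l)^2+(1-kw)^2\big)$. Its row and column sums are $O(1)$, and so is its norm. The third is diagonal with norm $O(\sqrt\alpha)$.

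Multiplying by $B^{-1}$ and rescaling the columns by $\sigma(z_i)^{-\omega}=1+O(1/s)$ gives $\|[x_i-e_i]_{i\le j}\|=O(1/s)$. The constant does not depend on $C_0$, so the induction closes.

By Lemma~\ref{lem:cloud} and stability, w.h.p.\ the computed $X$, and hence $U$, is within $O(1/s)$ of a permutation matrix. Every $\hat x_u$ is within $O(1/s)$ of $e_{c(u)}$. All three claims follow for large $s_0$.
\end{proof}

\section{Discussion and conclusion}

Subsampling was introduced in \cite{dmy} to save time. For a fixed number of equisized clusters with logarithmic degrees, it is also what makes the algorithm statistically optimal. A sample of size $m^{o(1)}$ sees only the centers of the cones. A polynomially larger search reaches points at a constant angle from the centers, and greedy pivoting never selects them symmetrically. Theorems~\ref{thm:rand} and \ref{thm:det} also confirm, under their respective hypotheses, the conjecture that the exponential worst case of the CPQR does not occur for block models.

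Several questions remain open. We have not computed the deterministic threshold, and we have not shown that the deterministic pivots come from distinct clusters when $1<s<s_0$. We do not know whether the factor $\log k$ in the condition on $\snr$ is necessary for the randomized variant. Unequal cluster sizes, and the deterministic variant with growing $k$, are not covered by our analysis.

\end{document}
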